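\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\A}{\mathbb A}
\newcommand{\fix}{f_{\rm fixed}}
\newcommand{\fre}{f_{\rm free}}

\title{\bf Mixed Correlation Functions and the Three Boundary States\\ of the Critical Ising Model on Random Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove boundary universality for the critical Ising model with spins on the vertices of a random planar triangulation, whose disc amplitudes are mixed correlation functions of the cubic two-matrix model. The boundary spins are weighted by any finite irreducible non-negative transfer matrix that forces them to be neither constant nor strictly alternating. This includes every translation invariant interaction of finite range, of any sign and strength. The partition function of a disc of perimeter $\ell$ always behaves as $C\Lambda_c^{\ell}\ell^{-7/3}$ along the admissible perimeters. The mixed correlation function with a monochromatic arc has one of exactly three scaling behaviours, which we compute. They correspond to Cardy's states $+$, $-$ and free, and the sign of one number selects among them.
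\end{abstract}

\section{Introduction and main result}

The Feynman graphs of a matrix integral are discretized surfaces, and when there are two matrices these surfaces carry Ising spins. This is how the Ising model on a random planar lattice was solved \cite{BK}. The trace of a word in the two matrices cuts a hole in the surface, and the word prescribes the spins around the hole. The resulting link with boundary conformal field theory was the motivation of Bertola and Eynard \cite{BE} for computing the simplest mixed trace.

Conformal field theory makes a definite prediction. The critical Ising model has three elementary boundary states: fixed $+$, fixed $-$ and free \cite{Cardy}. Any local interaction among the boundary spins should look like one of them at large distances. On a random lattice a fourth outcome is conceivable, since the boundary could fold onto itself and collapse to a tree.

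Correlation functions with a prescribed number of alternations of the two matrices are known for finite $N$ \cite{BE,EPF} and in the planar limit \cite{EO,BEL}. The formulae grow with that number, while a typical boundary has a number of sign changes proportional to its length. Critical behaviour has been obtained for particular boundaries: one colour \cite{AM}, two arcs \cite{CT,Tu}, independent spins in a magnetic field \cite{COT}, and domain walls ending freely on the boundary \cite{KK,Kostov}. The alternating boundary of hypermaps was solved in \cite{BC,BCE}, and general boundary conditions are raised as a challenge in \cite{BC}. We know of no earlier universality theorem for them.

The aim of this paper is to prove the prediction, at the level of disc correlation functions, for spins on the vertices of a triangulation. No smallness or symmetry of the boundary interaction is assumed.

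\subsection{Definition and notation}

A {\em disc} of perimeter $\ell$ is a rooted planar map whose root face has degree $\ell$ and whose other faces are triangles. Loops, multiple edges and non-simple boundaries are allowed. Each vertex carries a spin $\pm$. An edge has weight $t\nu$ if its two spins agree. Otherwise it is called {\em frustrated} and has weight $t$.

Going around the root face, write $S$ for each side with equal spins and $D$ for each frustrated side. For a word $X$ in $S$ and $D$, let $\tau(X)$ be the total weight of the discs with boundary word $X$ and a given root spin. It is invariant under rotation of $X$, and vanishes unless $X$ is {\em even}, meaning that it contains an even number of letters $D$.

By Wick's theorem, $\tau(X)$ is the planar limit of $N^{-1}\langle\Tr X\rangle$ for the formal action $N\Tr\big(S^2/2t\nu+D^2/2t-S^3/3-SD^2\big)$. In the variables $M_1=S+D$ and $M_2=S-D$ this is the two-matrix model
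\begin{equation}\label{model}
e^{-N\Tr(V(M_1)+V(M_2)-\gamma M_1M_2)}\dd M_1\dd M_2,\qquad
V(x)=\frac{1+\nu}{8t\nu}x^2-\frac{x^3}{6},\quad \gamma=\frac{\nu-1}{4t\nu}.
\end{equation}
Our reading of its graphs is the Kramers--Wannier dual of the one in \cite{BE}, where the spins sit on the polygons. Throughout the paper the couplings have their critical values \cite{BBM,AMS}
\[
\nu=1+\frac1{\sqrt7},\qquad t^3=\frac{25\sqrt7-55}{864}.
\]

\subsection{Correlation functions}

A {\em boundary condition} consists of a finite set of states, each with a spin $\pm$, and an irreducible matrix $T$ with non-negative entries indexed by these states. Write $T=T_0+T_1$, where $T_0$ connects states of equal spin and $T_1$ connects states of opposite spin. We assume
\begin{equation}\label{hyp}
T_0\neq0,\qquad T_1\neq0,
\end{equation}
which excludes only the strictly alternating and the monochromatic boundary. Let $p$ be the period of $T$.

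A boundary Hamiltonian $\sum_i\Phi(s_i,\dots,s_{i+k})$, with $\Phi$ any real function, is obtained by taking $k$-tuples of spins as states and $T=e^{-\Phi}$. In this case $p=1$. A periodic pattern of spins is obtained by taking for $T$ a cyclic permutation.

The disc partition function is
\[
Z_\ell=\Tr\,\tau\big((T_0S+T_1D)^\ell\big),
\]
where $\tau$ acts on each entry. From now on $\Tr$ is the trace over states. Put $\Lambda_c=\limsup Z_\ell^{1/\ell}$ and
\begin{equation}\label{GH}
G=\tau\Big(\frac1{\Lambda-T_0S-T_1D}\Big),\qquad
H(y)=\tau\Big(\frac1{y-2tS}\ \frac1{\Lambda-T_0S-T_1D}\Big).
\end{equation}
These series in $1/\Lambda$ and $1/y$ are block diagonal with respect to the spin, and we label blocks by subscripts $\pm$. The {\em mixed correlation functions}
\[
W_\pm(y,\Lambda)=\Tr H_\pm(y)
\]
count discs whose boundary consists of one arc governed by $T$ and one arc of spins $\pm$.

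\subsection{The monochromatic disc}

We use one known result on the bulk theory. The moments $\mu_k=\tau\big((2tS)^k\big)$ are those of a probability measure $\rho$ on $[1-u_*,1]$, where $u_*=(\sqrt{21}-\sqrt3)/2<3/2$, whose density at $x=1-u$ is
\[
\varrho(u)=\frac{81}{5\pi u_*^3}\,u^2\sinh\Big(\frac23\operatorname{arcosh}\frac{u_*}{u}\Big).
\]
In our normalization this is the dilute critical solution of the $O(n)$ model at $n=1$ \cite{GK,BBG}; see \cite{AM} for a rigorous treatment of this generating function. We need only the following consequences. The support of $\rho$ lies in $[-\frac12,1]$. With $w(y)=\int\dd\rho(x)/(y-x)$ and constants $\varrho_0,w_2>0$,
\begin{equation}\label{bulk}
\varrho(u)\sim\varrho_0u^{4/3},\qquad w(1+u)=w(1)-w_1u+w_2u^{4/3}+O(|u|^2)\quad(|\arg u|<\pi).
\end{equation}
Since discs of every perimeter exist, $\mu_k\asymp(k+1)^{-7/3}$ for all $k\ge0$. Here $\asymp$ means that the ratio lies between two positive constants.

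\subsection{The main result}

\begin{theorem}\label{thmA}
For every boundary condition satisfying \eqref{hyp} we have $0<\Lambda_c<\infty$, and there is $C>0$ such that
\begin{equation}\label{mainA}
\boxed{\ Z_\ell\sim C\,\Lambda_c^{\ell}\,\ell^{-7/3}\qquad(\ell\to\infty,\ \ell\in p\mathbb N).\ }
\end{equation}
\end{theorem}

The exponent is that of the monochromatic boundary. The exponent $3/2$ of a collapsed boundary never occurs.

To tell the boundary states apart, put $\alpha=T_0/2t$ and $\beta=\sqrt{2t}\,T_1$, and define
\begin{equation}\label{defP}
P(u,\omega)=\det\begin{pmatrix}\Lambda-(1+u)\alpha_-&(\omega\beta-\alpha G\beta-\beta G\alpha)_{-+}\\ \beta_{+-}&\Lambda-(1-u)\alpha_+\end{pmatrix},
\qquad \sigma_c=\partial_uP\big(0,2w(1)\big)\Big|_{\Lambda=\Lambda_c}.
\end{equation}
Two scaling functions appear:
\begin{equation}\label{scal}
\fix(u,m)=\frac{u^{4/3}-m^{4/3}}{u-m},\qquad
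\fre(u,m)=\frac{u^2+\sqrt2\,um+m^2}{u^{4/3}+m^{4/3}}.
\end{equation}

\begin{theorem}\label{thmB}
For every boundary condition satisfying \eqref{hyp}, the quantities $G(\Lambda_c)$ and $W_\pm(1,\Lambda_c)$ are finite. There are constants $b,C_+,C_->0$ with the following property. Let
\[
\Theta_\pm=W_\pm(1,\Lambda_c)-W_\pm(1+u,\Lambda_c+bm).
\]
As $(u,m)\to0$ along any ray in the open positive quadrant,
\begin{equation}\label{mainB}
\boxed{\ \begin{array}{lll}
\sigma_c>0:&\Theta_+\sim C_+\fix(u,m),&\Theta_-\asymp u+m,\\[2pt]
\sigma_c=0:&\Theta_+\sim C_+\fre(u,m),&\Theta_-\sim C_-\fre(u,m),\\[2pt]
\sigma_c<0:&\Theta_+\asymp u+m,&\Theta_-\sim C_-\fix(u,m).
\end{array}\ }
\end{equation}
\end{theorem}

We call these classes $+$, free and $-$. The names come from the KPZ relation \cite{KPZ}, which plays no part in the proofs. It predicts that a boundary operator of conformal weight $(3\theta^2+\theta)/4$ produces a scaling function of degree $\frac13+2\theta$. The degrees $\frac13$ and $\frac23$ in \eqref{scal} correspond to the weights $0$ and $\frac1{16}$. These are Cardy's weights between two equal fixed states, and between a fixed and the free state. The weight $\frac12$ between opposite fixed states corresponds to degree $\frac53$, which is hidden by the linear term.

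\begin{corollary}\label{cor}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(a)] A boundary condition invariant under reversal of the spins is in the free class.
\item[(b)] The boundary weight $\exp(J\sum s_is_{i+1}+h\sum s_i)$ is in the class $+$, free or $-$ according as $h>0$, $h=0$ or $h<0$, for every real $J$.
\item[(c)] The number $\sigma_c$ is a continuous function of the non-zero entries of $T$. Thus, for a given pattern of zeros, the classes $+$ and $-$ are open, and every path from one to the other meets the free class.
\end{enumerate}
\end{corollary}

Our strategy is to cut the disc along the domain walls that end on the boundary. This gives a matrix integral equation with positive coefficients, from which we derive an exact factorization. For spin-symmetric nearest-neighbour weights the equation is scalar, and the equation and its quadratic functional relation go back to Kazakov and Kostov \cite{KK,Kostov}. The matrix factorization does two things. At one point it reduces to a Riccati equation whose signs forbid collapse. Its determinant is a scalar Wiener--Hopf problem, which has only three possible local forms.

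\section{Proofs of formulae (\ref{mainA}) and (\ref{mainB})}

We write $\delta=\Lambda-\Lambda_c$, and a dot denotes $-\partial_\Lambda$. The positive constants $c,C$ may depend on $T$ and may change from line to line. Inequalities between matrices are meant entry by entry, and $\spr$ is the spectral radius. In the appendix we show that $G$ is an algebraic function of $\Lambda$.

\subsection{Cutting along the domain walls}

Let $\A$ be the Banach algebra of series $f(x)=\sum f_kx^k$ with block diagonal coefficients, normed by the sum of the moduli of all entries of all $f_k$. Write $f\succeq0$ if these entries are non-negative, and $|f|$ for the series of their moduli. We have $\int f\dd\rho=\sum\mu_kf_k$, and we use this as the definition for any $f\succeq0$. Put
\[
K[f](x)=\int\frac{f(\xi)\dd\rho(\xi)}{2-x-\xi}.
\]
The scalar series $K[\xi^k]$ has positive coefficients, and their sum $\sum_{j\ge k}\mu_j$ tends to $0$ as $k\to\infty$. So $K$ is a positive compact operator on $\A$.

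\begin{lemma}\label{dyson}
There is a series $g(x)$ in $x$ and $1/\Lambda$, with non-negative block diagonal coefficients, such that
\begin{equation}\label{mde}
g=\sum_{n\ge0}\frac{B^n}{\Lambda^{n+1}},\qquad B=\alpha x+\beta K[g]\beta,\qquad
G=\int g\dd\rho,\qquad H(y)=\int\frac{g(x)\dd\rho(x)}{y-x}.
\end{equation}
\end{lemma}

\begin{proof}
A triangle has zero or two frustrated sides. The frustrated sides of the root face are therefore joined in pairs by non-crossing strips of triangles. Delete the frustrated edges of these strips. Each region of the pairing then contains a disc with monochromatic boundary, possibly a single vertex. Its perimeter is the number of letters $S$ in the region plus the number of sides that the adjacent strips turn towards it. Conversely, any discs with these perimeters can be glued back, with their roots placed by a fixed convention.

A piece of perimeter $k$ has total weight $\int(\xi/2t)^k\dd\rho(\xi)$. There are $\binom{i+j}{i}$ strips with $i$ sides on the left and $j$ on the right, and each has $i+j+1$ frustrated edges. A strip between regions with variables $\xi$ and $\eta$ thus contributes
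\[
\sum_{i,j\ge0}\binom{i+j}{i}t^{i+j+1}\Big(\frac\xi{2t}\Big)^i\Big(\frac\eta{2t}\Big)^j=\frac{2t}{2-\xi-\eta}.
\]
Hence $\tau(X)$ is a sum over the non-crossing pairings of the letters $D$ of $X$. Each region has a variable integrated against $\rho$, each letter $S$ gives a factor $\xi/2t$, and each pair gives the kernel above.

Insert this in \eqref{GH}, and let $g(x)$ be the expression for $G$ with the variable $x$ of the root region left unintegrated. Seen from the root region, the boundary is a sequence of letters $S$ and of outermost pairs. These contribute $\alpha x$ and $\beta K[g]\beta$ respectively.
\end{proof}

The same expansion gives two estimates. Since $K$ is bounded and $\mu_k\ge c^{k+1}$, every even word $X$ of length $\ell$ satisfies $c^{\ell+1}\le\tau(X)\le C^{\ell+1}$. In particular $0<\Lambda_c<\infty$.

Also, $\tau(XY)\ge c_Y\tau(X)$ for even words $X$ and $Y$. To see this, keep the pairings that do not connect $X$ to $Y$, keep one monomial $x^j$ in the contribution of $Y$, and use $\mu_{k+j}\ge c_j\mu_k$. As $T$ is irreducible, a path between two states of equal spin can be prolonged by fixed paths so as to join any other two states of equal spin. Therefore
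\begin{equation}\label{comp}
\text{all entries of $G_+$ and $G_-$ are comparable, and so are all entries of $\dot G_+$ and $\dot G_-$,}
\end{equation}
uniformly for $0<\delta\le1$. In particular they all converge for $\delta>0$.

\subsection{A priori bounds}

Note that $K[g](x)=H(2-x)$. We introduce
\begin{gather*}
L(x)=\Lambda-\alpha x-\beta H(2-x)\beta,\qquad E(x)=\partial_\Lambda L(x)=1+\beta\dot H(2-x)\beta,\\
d_\pm(u)=\det L_\pm(1-u),\qquad \psi_\pm(u)=\partial_\Lambda\log d_\pm(u)=\Tr(g_\pm E_\pm)(1-u).
\end{gather*}
Then $g=L^{-1}$ and $\dot g=gEg$.

\begin{lemma}\label{apriori}
The series $B$ is a continuous function from $\{|\Lambda|\ge\Lambda_c\}$ to $\A$. At $\Lambda=\Lambda_c$ the matrices $B_\pm(1)$ are irreducible and $\spr B_\pm(1)\le\Lambda_c$. For $0\le u\le\frac12$ and $0\le\delta\le1$, all entries of $\adj L_\pm(1-u)$ are $\asymp1$, and $d_\pm(u)\ge c(u+\delta)$. If moreover $\delta>0$, then at $x=1-u$
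\begin{equation}\label{sizes}
g_\pm\asymp\frac1{d_\pm},\qquad \dot g_\pm\asymp\frac{\psi_\pm}{d_\pm},\qquad \psi_\pm\ge\frac c{d_\pm},\qquad \Tr\big((g_\pm E_\pm)^3\big)\asymp\psi_\pm^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\delta\le1$ and $\frac12\le x<1$. Since $\sum\mu_kg_k$ converges, so does $g(x)$, and hence $\spr B_\pm(x)<\Lambda$.

The entry $B_\pm(x)_{ij}$ is positive whenever $T$ has a path from $i$ to $j$ whose intermediate states all have the opposite spin. So $B_\pm(x)$ is irreducible. Its pattern of zeros is fixed and its non-zero entries are bounded below. Each of them lies on a cycle, and the product along a cycle of length $k$ is at most $\Lambda^k$. The entries are therefore bounded above. As $B$ has non-negative coefficients in $x$ and $1/\Lambda$, the first two claims follow.

Thus $L_\pm(1-u)$ ranges over a compact set of irreducible, possibly singular, $M$-matrices. By the Perron--Frobenius theorem their adjugates are strictly positive. Jacobi's formula gives
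\[
\partial_ud_\pm=\Tr(\adj L_\pm\,\partial_xB_\pm)\ge c,\qquad \partial_\Lambda d_\pm=\Tr(\adj L_\pm\,E_\pm)\ge c.
\]
Finally, \eqref{sizes} follows from $g_\pm=\adj L_\pm/d_\pm$ and the fact that $E$ is the identity plus a non-negative matrix.
\end{proof}

In particular $g\in\A$ for $|\Lambda|>\Lambda_c$. On $[-\frac12,\frac12]$ a series with non-negative coefficients is bounded by its value at $\frac12$. Hence $g(x)=O(1/(1-x))$ on the support of $\rho$, uniformly in $\delta$. By \eqref{bulk},
\begin{equation}\label{square}
\int\frac{\dd\rho(x)}{(1-x)^2}<\infty .
\end{equation}
It follows that $G$ and $H(1+u)$ are finite and continuous for $\re u\ge0$ and $0\le\delta\le1$.

\subsection{The factorization and the absence of collapse}

Write $x^\vee=2-x$ and $\omega(u)=w(1+u)+w(1-u)$.

\begin{proposition}\label{factor}
Let $\delta\ge0$, and let $x=1-u$ be non-real or equal to $1$. Then
\begin{equation}\label{quad}
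\beta H(x)L(x)+L(x^\vee)H(x^\vee)\beta+\beta H(x)\beta H(x^\vee)\beta=\omega(u)\beta-\alpha G\beta-\beta G\alpha ,
\end{equation}
and
\begin{equation}\label{WH}
d_+(u)\,d_-(-u)=\Delta(u):=P\big(u,\omega(u)\big).
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may take $\delta>0$. All integrals below then converge absolutely. For $\xi$ in the support of $\rho$,
\[
\frac{L(x)-L(\xi)}{x-\xi}=-\alpha-\int\frac{\beta g(\eta)\beta\dd\rho(\eta)}{(x^\vee-\eta)(2-\xi-\eta)}.
\]
Multiply on the left by $g(\xi)=L(\xi)^{-1}$ and integrate. Then do the same with $x^\vee$ in place of $x$, multiplying on the right. This gives
\begin{align*}
H(x)L(x)&=w(x)-G\alpha-\iint\frac{g(\xi)\beta g(\eta)\beta\dd\rho(\xi)\dd\rho(\eta)}{(x^\vee-\eta)(2-\xi-\eta)},\\
L(x^\vee)H(x^\vee)&=w(x^\vee)-\alpha G-\iint\frac{\beta g(\xi)\beta g(\eta)\dd\rho(\xi)\dd\rho(\eta)}{(x-\xi)(2-\xi-\eta)}.
\end{align*}
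Multiply the first line by $\beta$ on the left and the second by $\beta$ on the right. Since $(x-\xi)+(x^\vee-\eta)=2-\xi-\eta$, the two double integrals add up to $\beta H(x)\beta H(x^\vee)\beta$. This proves \eqref{quad}.

By the $-+$ block of \eqref{quad}, the matrix in \eqref{defP} with $\omega=\omega(u)$ equals
\begin{equation}\label{triple}
\begin{pmatrix}1&\beta_{-+}H_+(x)\\0&1\end{pmatrix}
\begin{pmatrix}L_-(x^\vee)&0\\ \beta_{+-}&L_+(x)\end{pmatrix}
\begin{pmatrix}1&H_-(x^\vee)\beta_{-+}\\0&1\end{pmatrix}.
\end{equation}
Taking determinants gives \eqref{WH}.
\end{proof}

The next proposition is the reason why the theorems hold at any strength of the interaction.

\begin{proposition}\label{nocollapse}
The derivative $\dot G$ stays bounded as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
Put $Q=H(1)$. At $x=1$, equation \eqref{quad} is the Riccati equation
\[
\beta Q(\Lambda-\alpha)+(\Lambda-\alpha)Q\beta-\beta Q\beta Q\beta=2w(1)\beta-\alpha G\beta-\beta G\alpha .
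\]
Its derivative with respect to $\Lambda$ reads
\begin{equation}\label{ric}
\beta\dot Q\,L(1)+L(1)\,\dot Q\beta+\alpha\dot G\beta+\beta\dot G\alpha=\beta Q+Q\beta .
\end{equation}
Let $\mathbf p$ be the row vector formed by the normalized left Perron vectors of $B_+(1)$ and $B_-(1)$. Let $\mathbf q$ be the column vector formed by the right ones. Their entries are $\asymp1$ by compactness, and $\mathbf pL(1)\ge0$, $L(1)\mathbf q\ge0$.

Multiply \eqref{ric} by $\mathbf p$ on the left and by $\mathbf q$ on the right. All four terms on the left become non-negative, and the right side is bounded. Since $\alpha\ne0$ and both blocks of $\beta$ are non-zero, $\mathbf p\,\alpha\dot G\beta\,\mathbf q$ is at least a constant times one of the entries of $\dot G_\pm$. Now use \eqref{comp}.
\end{proof}

We have $\dot g(\frac12)\le C\dot G$, so the integral against $\rho$ of the modulus of each entry of $\dot g(x)$ is bounded. Consequently
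\begin{equation}\label{Ebound}
E(1-u)=O(1/|u|)\qquad(\re u\ge0,\ 0<|u|\le2),
\end{equation}
uniformly in $\delta$.

\begin{lemma}\label{edge}
At $\Lambda=\Lambda_c$ we have $d_+(0)\,d_-(0)=0$.
\end{lemma}

\begin{proof}
Suppose not. Then $g\in\A$ at $\Lambda_c$, and $\mathcal Jf=g\beta K[f]\beta g$ is a positive compact operator on $\A$. The relation $E=1+\beta K[gEg]\beta$ holds at $\Lambda_c$ by monotone convergence. The kernel of $K$ is symmetric, so for $f\succeq0$ in $\A$
\[
\int\Tr(E\,\mathcal Jf)\dd\rho=\int\Tr(Ef)\dd\rho-\int\Tr f\dd\rho ,
\]
and the integrals are finite by \eqref{Ebound}.

Suppose $\mathcal Jf_0=f_0$, and put $f=\mathcal J|f_0|$. Then $f\succeq|f_0|$, so $\mathcal Jf\succeq f$, and the identity forces $\Tr f=0$. But $f=gf_1g$ with $f_1\succeq0$, and no entry of $g_\pm$ is the zero series. Hence $f=0$ and $f_0=0$.

By the Fredholm alternative, $1-\mathcal J$ is invertible. The analytic implicit function theorem, applied in $\A$ to $g=(\Lambda-\alpha x-\beta K[g]\beta)^{-1}$, now continues $G$ analytically through $\Lambda_c$. This contradicts Pringsheim's theorem.
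\end{proof}

\subsection{The three local forms}

Put $\varepsilon=P$, $\sigma=\partial_uP$ and $\kappa=-w_2\,\partial_\omega P$, all evaluated at $(0,2w(1))$. These are real polynomials in $\Lambda$ and $G$. By Proposition \ref{nocollapse} they have bounded derivatives in $\delta$, as do all the coefficients of $P$.

By \eqref{WH}, $\varepsilon=d_+(0)d_-(0)$. It is positive for $\delta>0$ and vanishes at $\delta=0$. The lower left block of the inverse of \eqref{triple} is $-L_+(x)^{-1}\beta_{+-}L_-(x^\vee)^{-1}$. Jacobi's formula therefore gives
\[
\kappa=w_2\Tr\big(\adj L_+(1)\,\beta_{+-}\adj L_-(1)\,\beta_{-+}\big)\asymp1 .
\]
By \eqref{bulk}, for small $u$ with $|\re u|\le|u|^2$ we have, uniformly in $\delta$,
\begin{equation}\label{expand}
\Delta(u)=\varepsilon+\sigma u+\kappa|u|^{4/3}+O(|u|^2).
\end{equation}
Fix $r\in(0,\frac12)$ so small that $\re\Delta(u)\asymp\varepsilon+|u|^{4/3}$ for such $u$ with $|u|\le r$.

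The functions $d_\pm$ have no zero in the half-disc $\{\re u\ge0,\ |u|\le r\}$, except possibly at $u=\delta=0$. For $\re u\le|u|^2$ this follows from \eqref{WH}. For $\re u>|u|^2$ we have $|1-u|<1$, so that $\spr B_\pm(1-u)\le\spr B_\pm(|1-u|)<\Lambda$.

Let $0<u\le r/2$. Apply Cauchy's formula on the half-disc to $\log d_\pm$ at the interior point $u$, and to $\log d_\mp$ at the exterior point $-u$. Combining the two by means of \eqref{WH}, we get
\begin{equation}\label{cauchy}
\log d_\pm(u)=\frac1{2\pi}\int_{-r}^r\frac{\log\Delta(is)}{u\mp is}\dd s+R_\pm(u,\delta),
\end{equation}
with the principal branch of $\log\Delta$. The remainder comes from the semicircle. It is continuous on $[0,r/2]\times[0,1]$, and $\partial_\delta R_\pm$ is bounded by \eqref{Ebound}. Formula \eqref{cauchy} extends to $\delta=0$ by dominated convergence.

The same formula holds for the explicit pairs $(\tilde d_+,\tilde d_-)$ used below, which are holomorphic and free of zeros in the right half-plane. Subtracting the two formulae gives
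\begin{equation}\label{compare}
\log\frac{d_\pm(u)}{\tilde d_\pm(u)}=\frac1{2\pi}\int_{-r}^r\frac{e(s)\dd s}{u\mp is}+\tilde R_\pm(u,\delta),\qquad
e(s)=\log\frac{\Delta(is)}{\tilde d_+(is)\,\tilde d_-(-is)},
\end{equation}
with $\tilde R_\pm$ continuous. If $e(s)=O(|s|^{1/3})$, the integrand is dominated by $C|s|^{-2/3}$.

\subsubsection{The fixed states}

\begin{proposition}\label{propfix}
Let $\sigma_c>0$. There are $a,b>0$ such that $d_+(u)\sim a(u+\delta/b)$ as $u,\delta\downarrow0$. Moreover, for $0\le u\le\frac12$ and $0<\delta\le1$,
\[
\psi_+\asymp\frac1{u+\delta},\qquad \psi_-\le\frac C{u+\delta},\qquad
W_-(1,\Lambda_c)-W_-(1+u,\Lambda)\asymp u+\delta .
\]
For $\sigma_c<0$ the same holds with the signs exchanged.
\end{proposition}

\begin{proof}
At $\delta=0$ use \eqref{compare} with the pair $(\sigma_cu,1)$. By \eqref{expand}, $e(s)=O(|s|^{1/3})$. Hence $d_+(0)=0<d_-(0)$, and $g_-$ is bounded uniformly in $x$ and $\delta$.

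By \eqref{Ebound}, $\dot g_-(x)=O(1/(1-x))$. So \eqref{square} shows that both partial derivatives of $H_-(1+u)$ in $u$ and $\delta$ are bounded. Since $H_-$ has non-negative coefficients, they extend continuously to $u=\delta=0$, and their entries are strictly negative. This gives the claim on $W_-$.

It also shows that $L_+$ is $C^1$ up to $u=\delta=0$. The partial derivatives of $d_+$ are bounded below, as seen in Lemma \ref{apriori}. This gives the claims on $d_+$ and $\psi_+$.

Finally, $\dot g_+(1-v)\le C(v+\delta)^{-2}$ by \eqref{sizes}, so $\dot H_+(1)=O(\delta^{-2/3})$. Together with \eqref{Ebound}, this gives $E_-(1-u)=O(1/(u+\delta))$ and hence the bound on $\psi_-$. For $\sigma_c<0$ use the pair $(1,-\sigma_cu)$.
\end{proof}

\subsubsection{The free state}

\begin{proposition}\label{propfree}
Let $\sigma_c=0$. There are $a_\pm,b>0$ such that $\varepsilon\sim\kappa(\delta/b)^{4/3}$ and $d_\pm(u)\sim a_\pm\fre(u,\delta/b)$ as $u,\delta\downarrow0$. Moreover $\psi_++\psi_-\asymp1/(u+\delta)$ for small $u,\delta>0$.
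\end{proposition}

\begin{proof}
Define $m\ge0$ by $\varepsilon=\kappa m^{4/3}$. The function $\fre(\cdot,m)$ is holomorphic and has no zero in the right half-plane, and
\[
\fre(is,m)\fre(-is,m)=\frac{m^4+s^4}{m^{8/3}-m^{4/3}|s|^{4/3}+|s|^{8/3}}=m^{4/3}+|s|^{4/3}.
\]
We use \eqref{compare} with $\tilde d_\pm=\sqrt\kappa\,\fre(\cdot,m)$. At $\delta=0$ we have $e(s)=O(|s|^{2/3})$, so $d_\pm(u)\asymp u^{2/3}$ there. The main point is to show that $m\asymp\delta$.

Let a prime denote $\partial_\delta$. We have $\sigma=O(\delta)$, $\sigma'=O(1)$ and
\[
\Delta'(is)=\varepsilon'+i\sigma's+O(|s|^{4/3}),\qquad
\re\Delta(is)\asymp(m+|s|)^{4/3},\qquad \im\Delta(is)=O(\delta|s|+s^2).
\]
Since $\re(is/\Delta)=s\im\Delta/|\Delta|^2$, it follows that
\[
\re\frac{\Delta'}\Delta=\varepsilon'\re\frac1\Delta+O\big(1+\delta(m+|s|)^{-2/3}\big).
\]
Add the two formulae \eqref{cauchy} and differentiate in $\delta$. For $\psi=\psi_++\psi_-$ and $0<u\le r/2$ we obtain
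\begin{equation}\label{poisson}
\psi(u)=\varepsilon'A(u)+O\big(1+\delta(m+u)^{-2/3}\big),\qquad
A(u)=\frac1\pi\int_{-r}^r\re\frac1{\Delta(is)}\ \frac{u\dd s}{u^2+s^2}.
\end{equation}
From $0<\re(1/\Delta)\le C(m+|s|)^{-4/3}$ we get
\begin{equation}\label{Abound}
0<A(u)\le\frac{Cm^{-1/3}}{m+u}.
\end{equation}

For fixed $u$ and $\delta\le u^{2/3}$, the error term in \eqref{poisson} is at most a constant $C_0$ that does not depend on $u$. On the other hand $\psi\ge c/d_+$, and $d_+(u)\to0$ as $(u,\delta)\to0$. We can therefore fix $u_0$ so that $\psi(u_0)\ge C_0+1$ for all small $\delta$. Then \eqref{poisson} and \eqref{Abound} give $\varepsilon'\ge c\,\varepsilon^{1/4}$. Integrating, we find $m\ge c\delta$.

With this bound, \eqref{expand} becomes
\begin{equation}\label{ratio}
\Delta(is)=\kappa\big(m^{4/3}+|s|^{4/3}\big)\big(1+O(|s|^{2/3})\big)
\end{equation}
uniformly for small $\delta$. Hence $\re(1/\Delta)\asymp(m+|s|)^{-4/3}$ and $A(u)\asymp m^{-1/3}/(m+u)$. The error term in \eqref{poisson} is now $O(1)$. Since $\psi(u_0)$ is bounded by \eqref{Ebound} and Lemma \ref{apriori}, we also get $\varepsilon'\le C\varepsilon^{1/4}$.

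Thus $m\asymp\delta$ and $\varepsilon'\asymp\delta^{1/3}$, and \eqref{poisson} gives the claim on $\psi$. As $\varepsilon$ is algebraic in $\delta$, it has a Puiseux expansion, so $m\sim\delta/b$ for some $b>0$. By \eqref{ratio}, $e(s)=O(|s|^{2/3})$ uniformly. Dominated convergence in \eqref{compare} then shows that $d_\pm(u)/\fre(u,m)$ has a positive limit as $u,\delta\downarrow0$.
\end{proof}

\subsection{The correlators and their asymptotics}

\subsubsection{Proof of formula (\ref{mainA})}

Let $\varphi=\Tr G=\sum Z_\ell\Lambda^{-\ell-1}$. We claim that for $|\Lambda|>\Lambda_c$
\begin{equation}\label{cubic}
\ddot\varphi=2\int\Tr\big((gE)^3\big)\dd\rho .
\end{equation}
Differentiating $\dot g=gEg$ gives $\ddot g=2gEgEg+g\beta K[\ddot g]\beta g$. Multiply by $E=1+\beta K[\dot g]\beta$, take the trace and integrate:
\[
\ddot\varphi+\int\Tr\big(\beta K[\dot g]\beta\,\ddot g\big)\dd\rho
=2\int\Tr\big((gE)^3\big)\dd\rho+\int\Tr\big(\dot g\,\beta K[\ddot g]\beta\big)\dd\rho .
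\]
The two terms containing $K$ are equal by the symmetry of its kernel, which proves \eqref{cubic}.

Away from $x=1$ the integrand in \eqref{cubic} is bounded. Near $x=1$ we use \eqref{sizes} with Propositions \ref{propfix} and \ref{propfree}. In all three cases we find, as $\delta\downarrow0$,
\[
\ddot\varphi\asymp\int_0^1\frac{u^{4/3}\dd u}{(u+\delta)^3}\asymp\delta^{-2/3}.
\]
As $\ddot\varphi$ is algebraic, its Puiseux expansion at $\Lambda_c$ begins with $C\delta^{-2/3}$, where $C>0$. Since $\Lambda\varphi$ is a function of $\Lambda^p$, this singularity is repeated at the $p$ solutions of $\Lambda^p=\Lambda_c^p$.

Let $\Lambda_0$ be any other point of the circle $|\Lambda|=\Lambda_c$. In an entry of $H_\pm(2)$, the coefficient of $\Lambda^{-\ell-1}$ is positive for all large $\ell$ in some class modulo $p$. So the modulus of this entry at $\Lambda_0$ is strictly smaller than its value at $\Lambda_c$. The series $|B_\pm|$ at $\Lambda_0$ is therefore dominated by $B_\pm$ at $\Lambda_c$, and differs from it in the constant term. By irreducibility, $\spr(|B_\pm|(1))<\Lambda_c$ at $\Lambda_0$.

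Hence $g$ is bounded in $\A$ for $\Lambda$ near $\Lambda_0$ with $|\Lambda|>\Lambda_c$. The bound \eqref{Ebound} for $u>0$ holds at these $\Lambda$ by positivity of the coefficients. So $\dot g(x)=O(1/(1-x))$, and \eqref{square} shows that $E$ is bounded. By \eqref{cubic}, $\ddot\varphi$ is bounded near $\Lambda_0$.

We apply the singularity analysis of algebraic functions \cite[Section VII.7]{FS} to $\ddot\varphi$. A singularity on the circle at which the function is bounded contributes $o(\Lambda_c^\ell\ell^{-1})$ to the coefficients. The $p$ remaining ones give $(\ell+1)(\ell+2)Z_\ell\sim C\Lambda_c^\ell\ell^{-1/3}$ for $\ell\in p\mathbb N$. This proves Theorem \ref{thmA}.\qed

\subsubsection{Proof of formula (\ref{mainB})}

Finiteness was shown after Lemma \ref{apriori}, and the estimates $\asymp u+m$ are part of Proposition \ref{propfix}. Consider a block in which $d(0)=0$ at $\Lambda_c$. We drop its label and put $\delta=bm$. Define
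\[
\big(\chi(v,m),\,\lambda,\,f\big)=
\begin{cases}\big(v+m,\ 1,\ \fix\big)&\text{if }\sigma_c\ne0,\\[2pt] \big(\fre(v,m),\ \tfrac23,\ \fre\big)&\text{if }\sigma_c=0.\end{cases}
\]
By \eqref{sizes} and the two propositions, $\Tr g(1-v)\sim C/\chi(v,m)$ as $v,m\downarrow0$. Moreover $g(1-v)=O(v^{-\lambda})$ and $\dot g(1-v)=O(v^{-\lambda-1})$, uniformly for small $\delta$. Now
\[
\Theta=\int_0^{u_*}\Big(\frac{\Tr g(1-v)|_{\Lambda_c}}{v}-\frac{\Tr g(1-v)|_{\Lambda_c+bm}}{v+u}\Big)\varrho(v)\dd v .
\]
The bracket is $O\big(v^{-1-\lambda}\min(1,(u+m)/v)\big)$. After multiplication by $v^{4/3}$, this bound is integrable on $(0,\infty)$ for both values of $\lambda$. Rescaling $v$ by $u+m$ and using dominated convergence, we get
\[
\Theta\sim C\,I(u,m),\qquad I(u,m)=\frac{\sqrt3}{2\pi}\int_0^\infty\Big(v^{-1-\lambda}-\frac1{(v+u)\,\chi(v,m)}\Big)v^{4/3}\dd v .
\]

It remains to show that $I=f$. In both cases $f(\cdot,m)$ is holomorphic off the negative axis, because the zeros of its denominator are cancelled by its numerator. A direct computation gives
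\[
\im f(-v+i0,m)=\frac{\sqrt3}2\,\frac{v^{4/3}}{\chi(v,m)} .
\]
The difference $f(u,m)-u^{4/3-\lambda}$ is bounded at $0$ and tends to $0$ at infinity. Cauchy's formula therefore gives $f(u,m)-u^{4/3-\lambda}=I(u,m)-I(u,0)$. Finally, $I(u,0)=u^{4/3-\lambda}$ by Euler's beta integral. This proves Theorem \ref{thmB}.\qed

\subsubsection{Proof of Corollary \ref{cor}}

(a) The symmetry gives $W_+=W_-$, which is compatible with \eqref{mainB} only if $\sigma_c=0$.

(b) There are two states, with $\alpha_\pm=e^{J\pm h}/2t$. Formula \eqref{defP} gives $\sigma_c=\Lambda_c(\alpha_+-\alpha_-)$.

(c) If $(1+\eta)^{-1}T\le\tilde T\le(1+\eta)T$, the two values of $\Lambda_c$ differ at most by a factor $1+\eta$. So $\Lambda_c$ is continuous in $T$, and $G$ is continuous in $(T,\Lambda)$ for $\Lambda>\Lambda_c$. The constants in \eqref{comp}, Lemma \ref{apriori} and Proposition \ref{nocollapse} depend only on the pattern of zeros of $T$ and on upper and lower bounds for its other entries. Thus $\dot G$ is bounded locally uniformly in $T$. It follows that $G(\Lambda_c)$, and hence $\sigma_c$, is continuous.\qed

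\begin{remark}
The strictly alternating boundary is a true exception. Take two states and $T_0=0$. Then $\sigma=0$ and $\varepsilon=\Lambda^2-2w(1)\beta_{+-}\beta_{-+}$. The hypothesis $T_0\neq0$ was used only in Proposition \ref{nocollapse}. If $\dot G$ were bounded, Proposition \ref{propfree} would give $\varepsilon\asymp\delta^{4/3}$, which is impossible for a polynomial. So $\sum\ell Z_\ell\Lambda_c^{-\ell}$ diverges, and \eqref{mainA} fails.
\end{remark}

\section{Conclusions}

Under the hypothesis \eqref{hyp}, the transfer matrix enters the leading singular behaviour of these disc amplitudes only through normalizations and the sign of $\sigma_c$. The three boundary states arise from the three possible signs of the linear term in $\varepsilon+i\sigma s+\kappa|s|^{4/3}$. This is the characteristic exponent of a killed symmetric stable process with a drift. The states $+$ and $-$ correspond to the two directions of the drift, and the free state to its absence.

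Several questions are not settled here. We have probed a general boundary only with a monochromatic arc. A disc with two general arcs is described by a block triangular transfer matrix, and should display the full table of fusion rules. We have not treated higher genus. Nor have we treated spins on the triangles, where the boundary weights are positive in the letters $M_1,M_2$ instead of $S,D$ and the signs in \eqref{ric} are lost. Finally, the derivation of the factorization \eqref{quad} does not use the value $4/3$. We expect that it leads to a similar classification for the dilute $O(n)$ model with $0<n<2$.

\appendix
\section{Algebraicity of $G$}

We use Popescu's nested approximation theorem \cite[Theorem 1.4]{Pop} in the following form. {\em Consider a system of polynomial equations whose coefficients are algebraic power series in $(z,y)$ over $\mathbb C$. Suppose it has a solution in formal power series, some of whose components depend on $z$ alone. Then it has a solution in algebraic power series in which the same components depend on $z$ alone.} Its application to equations with one catalytic variable is standard; see \cite{NY}.

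The planar loop equations of \eqref{model} state that, for every word $X$ in $M_1$ and $M_2$,
\begin{equation}\label{loop}
\gamma\,\tau(M_2X)=\tau\big(V'(M_1)X\big)-\sum_{X=X_1M_1X_2}\tau(X_1)\,\tau(X_2),
\end{equation}
and the same with $M_1$ and $M_2$ exchanged. They are identities between series in $t$. They remain valid at the critical point, where these series converge absolutely. Write $V'(x)=v_1x+v_2x^2$.

We first recall why $q(y)=\sum_kq_ky^k$, with $q_k=\tau(M_1^k)$, is algebraic \cite{St}. Let $q^{(j)}=\sum_k\tau(M_1^kM_2^j)y^k$, so that $q^{(0)}=q$. Equation \eqref{loop} with $X=M_1^kM_2^j$, and the exchanged equation with $X=M_1^k$, give
\[
\gamma q^{(j+1)}=\big(V'(1/y)-yq\big)q^{(j)}+(\text{a polynomial in }1/y),\qquad
v_1q^{(1)}+v_2q^{(2)}=\gamma\,\frac{q-1}y .
\]
Eliminating $q^{(1)}$ and $q^{(2)}$ leaves a cubic equation for $q$, with leading coefficient $v_2y^2/\gamma^2\ne0$.

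Now write $T_0S+T_1D=A_1M_1+A_2M_2$, and put
\[
\mathcal R=(1-zA_1M_1-zA_2M_2)^{-1},\qquad F_k(z)=\tau(M_1^k\mathcal R).
\]
Use $\mathcal R=1+z\mathcal R(A_1M_1+A_2M_2)$ and apply \eqref{loop} to the entries of $M_1^k\mathcal R$. This gives
\begin{equation}\label{rec}
F_k=q_k+zF_{k+1}A_1+\frac z\gamma\Big(v_1F_{k+1}+v_2F_{k+2}-\sum_{i+j=k-1}q_iF_j-zF_kA_1F_0\Big)A_2 .
\end{equation}
This recursion determines all the $F_k$, order by order in $z$.

Let $F^{(j)}=\sum_kF_{k+j}y^k$ for $j=0,1,2$. Sum \eqref{rec} against $y^k$, and adjoin the equations $F^{(0)}=F_0+yF^{(1)}$ and $F^{(1)}=F_1+yF^{(2)}$. The result is a polynomial system with algebraic coefficients for the entries of $F^{(0)},F^{(1)},F^{(2)},F_0,F_1$. Any solution in which $F_0$ and $F_1$ depend on $z$ alone satisfies \eqref{rec}, so there is only one such solution. By Popescu's theorem it is algebraic. Hence $G=\Lambda^{-1}F_0(1/\Lambda)$ is algebraic.

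\end{document}
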